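\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,xspace}

\newcommand{\HornALCHI}{\ensuremath{\textit{Horn-}\mathcal{ALCHI}}\xspace}
\newcommand{\ExpTime}{\textsc{ExpTime}\xspace}
\newcommand{\FP}[1]{\ensuremath{\mathtt{#1}}}
\newcommand{\RS}{\mathcal{R}}
\newcommand{\FS}{\mathcal{F}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Aut}{\mathfrak{A}}
\newcommand{\Types}{\mathsf{Types}}
\newcommand{\dom}{\mathbf{Dom}}
\newcommand{\rk}{\mathbf{Rk}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Tight Bounds for Rewriting \HornALCHI Atomic Queries into UC2RPQs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Bounds for Rewriting \HornALCHI Queries}
\institute{}
\maketitle

\begin{abstract}
Carral, Gruson, and Mani\`ere rewrite a positive \HornALCHI atomic query into a union of conjunctive two-way regular path queries (UC2RPQ), and hence into GQL, whenever an associated automaton is stratified.
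We determine how far this result can be improved for the same target language.
We introduce a local obstruction, the critical star, and prove that such a query has no UC2RPQ rewriting exactly when its witnesses contain arbitrarily many disjoint critical stars.
We deduce that UC2RPQ-rewritability is \ExpTime-complete, with or without a restricted data signature, and so is no harder to decide than first-order rewritability.
We also show that doubly exponentially many variables per disjunct suffice for every rewritable query and are necessary for some, whereas stratified queries need only singly exponentially many.
These results concern UC2RPQs without class tests or nesting, rather than all of GQL.
\end{abstract}

\section{Introduction}

Query rewriting compiles an ontology into a query that a database system can evaluate on its own.
Graph databases evaluate regular path queries, so they can serve ontologies that admit no first-order (FO) rewriting.
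Carral, Gruson, and Mani\`ere~\cite{cgm} exploit this for atomic queries under the Description Logic (DL) \HornALCHI.
They translate a query into a \emph{DL automaton}, and turn the automaton into a UC2RPQ if it is \emph{stratified}: roughly, if no recursion passes through both a role and a conjunction.
This condition is only sufficient, and they ask for a decidable and complete characterisation of the queries that cannot be expressed in GQL.
We give such a characterisation for the language that their procedure produces.

\begin{example}
\label{ex:first}
The following rule set $\RS$ describes safe servers.
The administrators of a candidate server are told about it, and then check all of their servers.
\begin{align*}
\FP{Link}(x,y)\wedge\FP{Safe}(y)&\to\FP{Cand}(x) &
\FP{Cand}(x)\wedge\FP{Adm}(x,y)&\to\FP{Told}(y)\\
\FP{Adm}(x,y)\wedge\FP{Told}(y)&\to\FP{Chk}(x) &
\FP{Cand}(x)\wedge\FP{Chk}(x)&\to\FP{Safe}(x)
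\end{align*}
Let the data use only \FP{Link}, \FP{Adm}, and \FP{Safe}. Together with $\RS$, the fact set
\[
\FS_\ell=\{\FP{Link}(c_i,c_{i+1}),\ \FP{Adm}(c_i,d_i)\mid 0\le i<\ell\}\cup\{\FP{Safe}(c_\ell)\}
\]
entails $\FP{Safe}(c_0)$, and no proper subset does.
We will see that $\langle\RS,\FP{Safe}(c_0)\rangle$ has no UC2RPQ rewriting.
\end{example}

One might blame the unbounded number of branching points in these minimal fact sets.
The next example shows that this explanation is wrong.

\begin{example}
\label{ex:second}
Add the rule $\FP{Adm}(x,y)\wedge\FP{Told}(y)\to\FP{Cand}(x)$.
The automaton is still not stratified, and every $\FS_\ell$ is still minimal.
Yet, over the same data, the query is now equivalent to
$\exists y.\,((\FP{Adm}\cdot\FP{Adm}^-)^+\cdot\FP{Link})^*(c_0,y)\wedge\FP{Safe}(y)$.
\end{example}

Thus a path may replace a branching point by a detour.
In general it may enter several branches, in any order, and turn back at any depth.
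To refute rewritability we must exclude all such detours.
A path can carry exponentially many different sets of classes, so an automaton that tracks every detour has at least doubly exponentially many states.
Our main technical result makes it unnecessary to track them.

\paragraph{Contributions.}
We consider atomic queries with positive \HornALCHI rules and UC2RPQs as defined in~\cite{cgm}, and we additionally allow a data signature (Section~\ref{sec:prelim}).
Let $n$ be the number of classes in the query.
In Section~\ref{sec:stars} we define critical stars and show that $k$ disjoint ones force $k$ variables in some disjunct of every rewriting.
In Section~\ref{sec:few} we prove that this lower bound method is complete: if there are never more than $k$ of them, then a rewriting with $O(n^2(k+1))$ variables per disjunct exists.
In Section~\ref{sec:many} we show that doubly exponentially many critical stars can be pumped to arbitrarily many.
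Section~\ref{sec:bounds} derives two tight bounds.
First, UC2RPQ-rewritability is \ExpTime-complete.
Second, $2^{2^{\poly(n)}}$ variables per disjunct suffice for every rewritable query, and $2^{2^{\Omega(n)}}$ are sometimes necessary.
Sections~\ref{sec:related} and~\ref{sec:conclusions} discuss related and future work.
Proofs that are only sketched in the text are given in full in the appendix.

\section{Preliminaries}
\label{sec:prelim}

We assume familiarity with FO logic and with automata on finite trees.

\paragraph{Rule Queries.}
Classes and roles are unary and binary predicates.
A \emph{(positive) \HornALCHI rule} has one of the following forms.
\begin{gather*}
\FP{X}_1(x)\wedge\dots\wedge\FP{X}_k(x)\to\FP{Y}(x)\qquad
\to\FP{Y}(x)\qquad
\FP{X}(x)\to\exists y.\,\FP{R}(x,y)\wedge\FP{Y}(y)\\
\FP{R}(x,y)\wedge\FP{X}(y)\to\FP{Y}(x)\qquad
\FP{X}(x)\wedge\FP{R}(x,y)\to\FP{Y}(y)\\
\FP{R}(x,y)\to\FP{S}(x,y)\qquad
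\FP{R}(y,x)\to\FP{S}(x,y)
\end{gather*}
We fix a \emph{query} $\gamma=\langle\RS,\FP{A}(c)\rangle$, where $\RS$ is a finite set of such rules, and let $n$ be the number of classes in $\gamma$.
We also fix a \emph{data signature} $\Sigma$, which is a set of predicates of $\gamma$.
Fact sets are finite, use only $\Sigma$, and mention $c$.
A fact set $\FS$ is a \emph{witness} if $\RS\cup\FS\models\FP{A}(c)$.

\paragraph{Query Languages.}
A \emph{UC2RPQ} is a finite disjunction of existentially closed conjunctions of class atoms and of atoms $\mathfrak{E}(t,t')$, where $\mathfrak{E}$ is a regular expression over roles and inverse roles.
Such an atom holds if some path from $t$ to $t'$, possibly repeating constants, spells a word of $\mathfrak{E}$.
A UC2RPQ \emph{uses $k$ variables} if $k$ is the largest number of variables in a disjunct.
It is a \emph{rewriting} if the fact sets satisfying it are exactly the witnesses.
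Rewritability in the sense of~\cite{cgm} is the case of the \emph{full} signature, which contains all predicates of $\gamma$.

\paragraph{Types.}
A \emph{type} is a set $s$ of classes of $\gamma$ such that $\RS$ and the facts $\FP{X}(x)$ with $\FP{X}\in s$ entail no further class fact.
The set $\Types$ is closed under intersection, and contains the set of all classes of $\gamma$, called the \emph{top type}.

The \emph{letters} are the symbols $\FP{P}$ and $\FP{P}^-$ for $\FP{P}\in\Sigma$.
Each letter denotes a relation on types.
For a role $\FP{R}$, let $[\FP{R}]$ contain $(s,t)$ if $\RS$, the fact $\FP{R}(x,y)$, the classes $s$ at $x$, and the classes $t$ at $y$ entail no further class fact.
For a class $\FP{X}$, let $[\FP{X}]=\{(s,t)\mid\FP{X}\in s\}$.
Let $[\FP{P}^-]$ be the converse of $[\FP{P}]$.
Types and these relations can be computed in exponential time, since fact entailment is in \ExpTime~\cite{eiter}.

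For a word $w$, the relation $[w]$ is obtained by composition, and $\dom(w)$ is its domain.
The word $w^-$ is obtained by reversing $w$ and inverting every letter.
Every $[w]$ is closed under componentwise intersection and relates the top type to itself.

\paragraph{Networks.}
A \emph{network} is a finite multigraph that contains the vertex $c$ and has edges $(x,w,y)$ labelled with non-empty words.
We identify $(x,w,y)$ with $(y,w^-,x)$.
A \emph{solution} maps each vertex $x$ to a type $h(x)$ such that $(h(x),h(y))\in[w]$ for every edge $(x,w,y)$.
A network is \emph{accepting} if $\FP{A}\in h(c)$ for every solution $h$.

The \emph{subdivision} of a network replaces each edge with a path of one-letter edges.
Subdividing does not affect acceptance.
We say that $\Net'$ \emph{maps to} $\Net$ if there is a homomorphism between their subdivisions that fixes $c$.
In that case, if $\Net'$ is accepting, then so is $\Net$.

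The network of a fact set has an edge $(x,\FP{R},y)$ for each fact $\FP{R}(x,y)$, and an edge $(x,\FP{X},c)$ for each fact $\FP{X}(x)$.
Conversely, the fact set of a network has $\FP{R}(x,y)$ for each edge $(x,\FP{R},y)$ of its subdivision, and $\FP{X}(x)$ for each edge $(x,\FP{X},y)$.
Under both translations, witnesses correspond to accepting networks.
Indeed, the entailed classes form a solution.
This solution is the least one because, after the normalisation in \cite[Section~3]{cgm}, every rule involves a single constant or a single role fact.

\paragraph{Propagation.}
A \emph{constraint} is a tuple of vertices with a relation on types that is closed under intersection and contains the tuple of top types.
Edges are constraints.
The least solution of a finite set of constraints is computed by \emph{propagation}.
All vertices start with the least type.
A step picks a constraint and one of its positions, takes the least tuple of the relation above the current values, and strictly raises the vertex at that position to the corresponding component.
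Each vertex is raised at most $n$ times.

\section{From Critical Stars to Lower Bounds}
\label{sec:stars}

A path that crosses a region uses only two of its exits, however many detours it makes inside.
The following operation exploits this.
For a non-empty word $\alpha$, let $\alpha^\circ$ be $\alpha$ without its last letter.

\begin{definition}
A \emph{star} consists of a vertex $y\ne c$ without loops, its \emph{centre}, and all edges $(y,\alpha_1,y_1),\dots,(y,\alpha_k,y_k)$ at $y$, its \emph{legs}.
It is \emph{small} if $k\le n+1$.
Its \emph{interior} consists of $y$ and the vertices that subdivide the legs.
Stars are \emph{disjoint} if they share no edge.

To \emph{explode} the star, we replace it with one copy for each pair $i\le j$.
In this copy, legs $i$ and $j$ still lead to $y_i$ and $y_j$.
Every other leg $l$ is shortened to $\alpha_l^\circ$ and ends in a fresh vertex, or is dropped if $\alpha_l^\circ$ is empty.

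A set of disjoint stars in an accepting network is \emph{critical} if exploding all of them yields a network that is not accepting.
A star is critical if it forms a critical set on its own.
\end{definition}

An exploded network maps to the original one.
A star, exploded or not, can be viewed as one constraint on $(y_1,\dots,y_k)$, and exploding it enlarges the relation.

\begin{lemma}
\label{lem:lower}
If a family of disjoint stars in an accepting network can be partitioned into $k\ge1$ critical sets, then every rewriting uses at least $k$ variables.
\end{lemma}
\begin{proof}
Name the vertices other than $c$ so that the rewriting does not mention them.
As there is a critical set, the least type omits $\FP{A}$.
Hence the fact set of the network mentions $c$ and is a witness.
Consider a match of some disjunct in it.
If the disjunct has fewer than $k$ variables, then one of the critical sets has no variable in any of its interiors.
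Explode this set.

Class facts outside these interiors are preserved.
Whenever a path of the match visits one of the interiors, it enters by the last letter of some leg $i$ and next leaves by the last letter of some leg $j$.
This part of the path can be repeated in the copy for $i$ and $j$.
So the disjunct holds in a fact set that is not a witness, a contradiction.
\qed
\end{proof}

\begin{example}
Explode the star at $c_i$ in the network of $\FS_\ell$, where $0<i<\ell$.
With the rules of Example~\ref{ex:first}, no copy of $c_i$ adjacent to $c_{i-1}$ obtains both \FP{Cand} and \FP{Chk}.
So the stars at $c_1,c_3,\dots$ are critical and disjoint, and there is no rewriting.
With the rules of Example~\ref{ex:second}, the copy adjacent to $c_{i-1}$ and $d_i$ obtains both classes, and the star is not critical.
\end{example}

\section{From Few Critical Stars to UC2RPQs}
\label{sec:few}

We now prove a converse of Lemma~\ref{lem:lower}.
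Starting from a witness, we try to remove its vertices one at a time, replacing each with paths between its neighbours.
We show that a failure can always be traced to a critical star, although this star need not be present in the witness itself.

\begin{definition}
Let $m\ne c$ be a vertex of a network.
A \emph{rewiring} of $m$ removes $m$ and its edges, and adds new edges and possibly new vertices.
After subdivision, the added part must have a homomorphism to the removed part that fixes the old vertices.
An \emph{elimination} is a rewiring that adds no vertex.
The vertex $m$ is \emph{blocked} if some accepting rewiring of $m$ has a critical star whose centre is a new vertex.
\end{definition}

\begin{lemma}
\label{lem:eliminate}
In an accepting network, every vertex $m\ne c$ is blocked or has an accepting elimination.
\end{lemma}
\begin{proof}[Sketch]
Suppose that all edges at $m$ but one begin with the same word $z$.
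We cut each of these edges at the first point where the domain of its prefix becomes smaller than $\dom(z)$.
The shortened legs of an explosion then impose no condition, so we can replace $m$ with paths.
At each cut point, all edges but one again share a prefix, and this prefix generates a smaller ideal than $z$ in the monoid of relations.
The cut points are therefore eliminated by induction.
\qed
\end{proof}

\begin{lemma}
\label{lem:small}
If $y$ is the centre of a critical star, then some accepting rewiring of $y$ has a small critical star whose centre is a new vertex.
\end{lemma}
\begin{proof}
Run propagation, and let $I$ be the set of at most $n$ legs that raise $y$.
Replace $y$ with one copy $y^j$ for each leg $j$, and give $y^j$ the legs $I\cup\{j\}$.

Let $h$ be a solution of the new network, and put $h(y)=\bigcap_j h(y^j)$.
The values in the original propagation stay below $h$.
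Indeed, $h$ satisfies the legs in $I$ and all edges outside the star.
A leg $j\notin I$ raises only $y_j$, and the pair $(h(y^j),h(y_j))$ satisfies this leg and lies above the current values.
So the new network is accepting.

Exploding all the stars at the $y^j$ gives a network that maps to the one with $y$ exploded, and is thus not accepting.
Explode them one at a time, and stop just before acceptance is lost.
\qed
\end{proof}

\begin{theorem}
\label{thm:few}
If no accepting network has more than $k$ disjoint small critical stars, then $\gamma$ has a rewriting that uses at most $(2n+1)(k(n+2)+1)$ variables.
\end{theorem}
\begin{proof}
Let $\FS$ be a witness.
We maintain an accepting network that maps to the network of $\FS$, together with a family of disjoint small critical stars, initially empty.
Call a vertex \emph{protected} if it is $c$ or lies on a star of the family.

While there is an unprotected vertex $m$, we eliminate it if this is possible without losing acceptance.
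Otherwise, by Lemmas~\ref{lem:eliminate} and~\ref{lem:small}, we rewire it so as to obtain a new small critical star, which we add to the family.
Neither step touches an earlier star.
Such a star also stays critical, because its explosion after the step maps to its explosion before the step.
The second step occurs at most $k$ times, and the first reduces the number of vertices.
So we end with at most $v=k(n+2)+1$ vertices.
Keeping only the edges used by propagation, we obtain an accepting network $\Net$ with at most $nv$ edges.

We turn $\Net$ into a disjunct, with a variable for each vertex other than $c$.
For a word $u$ of role letters, let $\mathfrak{E}_u$ be a fixed regular expression for the set of words $u'$ of role letters with $[u']=[u]$.
An edge $(x,u,y)$ with such a word becomes the atom $\mathfrak{E}_u(x,y)$.

If the word of an edge $(x,w,y)$ contains a class letter, then $[w]=\dom(w)\times\dom(w^-)$, because class letters denote product relations.
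Moreover, $\dom(w)=\dom(ua)$, where $ua$ is the shortest prefix of $w$ that ends in a class letter, because the rest of $w$ can be satisfied by top types.
We express the condition on $x$ by $\mathfrak{E}_u(x,x')$ with a fresh variable $x'$, and add $\FP{X}(x')$ if $a$ is a class $\FP{X}$ rather than its inverse.
We treat $y$ symmetrically.

The disjunct holds in $\FS$, since $\Net$ maps to the network of $\FS$.
If it holds in a fact set $\FS'$, then every solution for $\FS'$ induces a solution of $\Net$, so $\FS'$ is a witness.
It has at most $v+2nv$ variables.
As $\FS$ ranges over all witnesses, only finitely many disjuncts arise up to renaming, and their union is a rewriting.
\qed
\end{proof}

\section{From Many Critical Stars to Pumps}
\label{sec:many}

It remains to decide whether the number of critical stars is bounded.
Exploding a small star creates only polynomially many copies, which is what keeps the automata below singly exponential.

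\begin{definition}
A \emph{decorated tree} is a tree-shaped network rooted at $c$, with at most $n$ children per vertex, together with a family of disjoint stars, each tagged as \emph{intact} or \emph{exploded}.
Vertices that are not centres of these stars are \emph{ports}.
Solutions, acceptance, and criticality refer to the network in which the stars with the second tag have been exploded.
\end{definition}

\begin{lemma}
\label{lem:tree}
If some accepting network has $k$ disjoint small critical stars, then some accepting decorated tree has at least $k$ critical intact stars.
\end{lemma}
\begin{proof}[Sketch]
Unravel the network along its propagation, and explode as many copies of the stars as acceptance permits.
\qed
\end{proof}

\begin{lemma}
\label{lem:automaton}
One can compute in exponential time a nondeterministic tree automaton $\Aut$ with $2^{\poly(n)}$ states that recognises the subdivided accepting decorated trees.
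Automata of the same size can guess and verify a solution.
\end{lemma}
\begin{proof}[Sketch]
The automaton $\Aut$ guesses, locally, the order in which classes are derived on the copies of each vertex.
\qed
\end{proof}

\begin{definition}
Cut a decorated tree at two ports on one branch into a bottom, a middle, and a top part.
The result is a \emph{pump} if there are types $p$ and $q$ such that:
\begin{enumerate}
\item Some accepting run of $\Aut$ has the same state at both cuts.
\item The bottom part has a solution with $p$ at its cut.
The top part has a solution $h$ with $q$ at its cut and $\FP{A}\notin h(c)$.
\item The middle part has a solution with $p$ at both cuts, and one with $q$ at both cuts.
\item With all its stars exploded, the middle part has a solution with $p$ at the lower cut and $q$ at the upper cut.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:pump-lower}
If there is a pump, then $\gamma$ has no rewriting.
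\end{lemma}
\begin{proof}
Repeat the middle part $k$ times.
The result is accepting by Condition~1.
If we explode the intact stars of any one repetition, Conditions~2--4 give a solution that omits $\FP{A}$ at $c$: use $p$ at all cuts below this repetition and $q$ at all cuts above it.
So Lemma~\ref{lem:lower} applies for every $k$.
\qed
\end{proof}

\begin{lemma}
\label{lem:pump}
There is a number $k_0\le2^{2^{\poly(n)}}$ such that every accepting decorated tree with at least $k_0$ critical intact stars can be cut into a pump.
\end{lemma}
\begin{proof}[Sketch]
Some branch passes exponentially many critical stars, and each of them comes with a solution.
Applying Ramsey's theorem to these solutions would cost a further exponential.
Instead we intersect them, and use that a chain of types has at most $n+1$ members.
\qed
\end{proof}

\section{From Pumps to Tight Bounds}
\label{sec:bounds}

\begin{theorem}
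\label{thm:main}
For a positive \HornALCHI query with $n$ classes and any data signature, the following are equivalent:
\begin{enumerate}
\item The query has a UC2RPQ rewriting.
\item The number of disjoint critical stars in accepting networks is bounded.
\item There is no pump.
\end{enumerate}
If they hold, then some rewriting uses at most $2^{2^{\poly(n)}}$ variables.
\end{theorem}
\begin{proof}
Items~1 and~2 are equivalent by Lemma~\ref{lem:lower} and Theorem~\ref{thm:few}.
Item~1 implies Item~3 by Lemma~\ref{lem:pump-lower}.
If there is no pump, then by Lemmas~\ref{lem:tree} and~\ref{lem:pump} no accepting network has $k_0$ disjoint small critical stars.
Theorem~\ref{thm:few} then gives a rewriting within the stated bound.
\qed
\end{proof}

\begin{theorem}
\label{thm:complexity}
Given a positive \HornALCHI query and a data signature, it is \ExpTime-complete to decide whether there is a UC2RPQ rewriting.
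Hardness holds already for the full signature.
\end{theorem}
\begin{proof}
We search for a pump.
There are exponentially many choices for $p$, $q$, and the state at the cuts.
For each choice, the three parts can be sought independently.
The conditions on each part are checked by a product of at most four automata from Lemma~\ref{lem:automaton}, and emptiness is decidable in time polynomial in the size of this product.

For hardness we use subsumption: it is \ExpTime-hard to decide whether a set of rules entails $\FP{X}(x)\to\FP{Y}(x)$, already for $\mathcal{ELI}$~\cite{bbl}.
Add the following rules, in which all predicates except \FP{X} and \FP{Y} are fresh, and ask for $\FP{A}(c)$.
\begin{gather*}
\to\FP{Top}(x)\qquad
\FP{Top}(x)\to\exists y.\,\FP{U}(x,y)\wedge\FP{X}(y)\qquad
\FP{U}(x,y)\wedge\FP{Y}(y)\to\FP{A}(x)\\
\FP{R}(x,y)\wedge\FP{A}(y)\to\FP{A}'(x)\qquad
\FP{A}'(x)\wedge\FP{B}(x)\to\FP{A}(x)
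\end{gather*}
If the subsumption holds, then every fact set is a witness, and $\varepsilon(c,c)$ is a rewriting.
Otherwise, take an \FP{R}-path from $c$ with \FP{A} at its last constant and \FP{B} at all others.
On subsets of this witness the first three rules never produce \FP{A}, so each \FP{B}-fact is needed.
A match of a rewriting must therefore place a term on each of them, which is impossible for long paths.
\qed
\end{proof}

The translation of~\cite{cgm} recurses once per stratum, with at most $(n+1)^2$ recursive calls in each conjunction.
Its rewritings thus use $2^{O(n\log n)}$ variables.
A complete procedure cannot meet this bound.

\begin{theorem}
\label{thm:size}
For every $m\ge1$, there is a positive \HornALCHI query with $3m+4$ classes and $O(m^2)$ rules that has a UC2RPQ rewriting over the full signature, but every such rewriting uses at least $2^{2^m-1}$ variables.
\end{theorem}
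\begin{proof}
For $1\le i\le m$, take two roles $\FP{R}_i$ and $\FP{S}_i$ of \emph{level} $i$.
The query asks for $\FP{A}(c)$ under the following rules, where $\FP{P}$ ranges over the roles of level $i$, and $j>i$.
\begin{gather*}
\FP{R}_i(x,y)\wedge\FP{T}(y)\to\FP{U}_i(x)\qquad
\FP{S}_i(x,y)\wedge\FP{T}(y)\to\FP{V}_i(x)\\
\FP{U}_i(x)\wedge\FP{V}_i(x)\to\FP{T}(x)\qquad
\FP{T}(x)\to\FP{A}(x)\qquad\FP{E}(x)\to\FP{A}(x)\qquad\to\FP{Top}(x)\\
\FP{P}(x,y)\wedge\FP{Top}(y)\to\FP{D}_i(x)\qquad
\FP{P}(x,y)\wedge\FP{D}_j(y)\to\FP{D}_j(x)\\
\FP{P}(x,y)\wedge\FP{D}_i(y)\to\FP{E}(x)\qquad
\FP{P}(x,y)\wedge\FP{E}(y)\to\FP{E}(x)
\end{gather*}
A \emph{repeat} in a sequence of levels is a pair of equal levels with only smaller levels between them.
The rules derive $\FP{E}(c)$ whenever a directed path from $c$ has a repeat.
In a sequence without repeats, the largest level occurs only once.
By induction, such a sequence has length at most $2^m-1$.
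This length is attained by $\sigma_m$, where $\sigma_1=1$ and $\sigma_i=\sigma_{i-1}\,i\,\sigma_{i-1}$.

The rules on which \FP{E} depends contain no conjunction of classes, so $\FP{E}(c)$ has a rewriting by~\cite{cgm}.
A derivation of $\FP{T}(c)$ that follows a path of $2^m$ role facts implies $\FP{E}(c)$.
The other derivations are described by finitely many conjunctive queries.
Hence the query is rewritable.

Now take the complete binary tree of depth $2^m-1$ with root $c$, in which every inner node has an $\FP{R}_i$-child and an $\FP{S}_i$-child, and the levels $i$ along each branch spell $\sigma_m$.
Put \FP{T} on every leaf.
This is a witness in which \FP{E} is never derived, so every \FP{T}-fact is needed.
A match must place a variable on each of the $2^{2^m-1}$ leaves.
\qed
\end{proof}

\section{Related Work}
\label{sec:related}

The closest work is~\cite{cgm}, whose setting we adopt.
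Other recent papers also obtain rewritings into graph query languages by restricting the ontology~\cite{abo,laoo}.
We know of no published decision procedure for the UC2RPQ-rewritability of \HornALCHI atomic queries.

Complete criteria are known for other target languages.
Bienvenu, Lutz, and Wolter show that FO-rewritability of atomic queries is \ExpTime-complete for Horn DLs with inverse roles~\cite{blw}.
Our hardness reduction is of the standard kind, and the substance of Theorem~\ref{thm:complexity} is that this lower bound is optimal.
Lutz and Sabellek characterise FO and linear Datalog rewritability for $\mathcal{EL}$ by the shape of subset-minimal tree-shaped witnesses~\cite{ls}.
Examples~\ref{ex:first} and~\ref{ex:second} show why counting the branching points of minimal witnesses does not work here.

Viewing a query as a constraint satisfaction problem, and unravelling constraints that are closed under intersection, are ideas from the theory of tree duality~\cite{fv}.
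Critical stars are inspired by the critical obstructions used to characterise FO-definable problems~\cite{llt}, with explosion in place of deletion.
Caterpillar and jellyfish dualities~\cite{cdk,ett} also describe path-like obstructions.
However, they permit side conditions at every point of a path, as in Example~\ref{ex:first}, which UC2RPQs cannot express.

Pumps adapt the Weber--Seidl pattern for unbounded ambiguity~\cite{ws}, and the merging argument for Lemma~\ref{lem:pump} is in the spirit of Colcombet's forward Ramseyan splits~\cite{colcombet}.
Lemma~\ref{lem:automaton} is the usual simulation of monadic Datalog by tree automata~\cite{cgkv}.
The levels in Theorem~\ref{thm:size} are modelled on doubly exponential lower bounds for the arity of near-unanimity polymorphisms~\cite{bd,zhuk}.

\section{Conclusions and Future Work}
\label{sec:conclusions}

For positive \HornALCHI atomic queries, critical stars are the only obstacle to a UC2RPQ rewriting (Theorem~\ref{thm:main}).
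Stratification can therefore be replaced with an exact test of optimal complexity (Theorem~\ref{thm:complexity}).
The price of completeness is a second exponential in the number of variables (Theorem~\ref{thm:size}), and no more than that.

We have not treated GQL as a whole.
Indeed, the query of Example~\ref{ex:first} can be expressed with nested path expressions, and Lemma~\ref{lem:lower} fails for these.
We have also measured rewritings only by their variables, and leave the optimal number of disjuncts open.
Finally, a pump is a concrete explanation of why a query has no rewriting, and it would be useful to know whether small pumps can be found in real ontologies.

\appendix

\section{Proofs of Section~\ref{sec:few}}

We derive Lemma~\ref{lem:eliminate} from a stronger statement that is suited to induction.

The relations $[w]$ form a finite monoid.
Let $\rk(w)$ be the size of the two-sided ideal generated by $[w]$.
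Then $\rk(uwu')\le\rk(w)$ and $\rk(w^-)=\rk(w)$. Moreover,
\begin{equation}
\label{eq:rank}
\dom(zu)\ne\dom(z)\quad\text{implies}\quad\rk(zu)<\rk(z).
\end{equation}
Indeed, in a finite monoid, if $x$ and $xy$ generate the same two-sided ideal, then $x=xyy'$ for some $y'$~\cite{pin}.
So equal ranks give $[z]=[zuu']$ for some word $u'$, and hence $\dom(z)=\dom(zu)$.

An edge $(x,w,y)$ has two \emph{ends}: one at $x$ with word $w$, and one at $y$ with word $w^-$.
A loop has two ends at the same vertex.
A word \emph{extends} each of its prefixes, including itself.
A \emph{switch with prefix $z$} is a vertex $m\ne c$ with a distinguished edge that is not a loop, called its \emph{stem}, such that there is at least one other end at $m$ and the words of all other ends at $m$ extend $z$.

\begin{lemma}
\label{lem:switch}
In an accepting network, let $m$ be a switch with prefix $z$ and stem $(m,w,m')$ that is not blocked.
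Then $m$ has an accepting elimination with the following properties.
Each end of a removed edge at a vertex other than $m$ is replaced with one or more ends at that vertex, whose words extend its word, and no other ends are created.
The words that replace the end of the stem at $m'$ extend $w^-z$.
\end{lemma}

\begin{proof}
All networks built below are accepting rewirings of $m$.
Rewiring a new vertex again yields a rewiring of $m$.
So no new vertex is blocked, and exploding the star at a new vertex preserves acceptance.
We use induction on the pair $(\rk(z),|w|)$, ordered lexicographically.

Suppose first that $w=aw'$ with $a$ a letter and $w'$ non-empty.
Subdivide the stem after $a$ with a vertex $m''$, and eliminate $m$ by induction.
Now $m''$ is a switch with prefix $a^-z$ and stem word $w'$.
Since $\rk(a^-z)\le\rk(z)$, we can eliminate it by induction too, and the required properties follow.
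From now on, the stem is a single letter $a$, and $D=\dom(z)$.

\paragraph{Step 1: Unravelling the Loops.}
Replace $m$ with a tree of copies of $m$.
Each copy receives all edges of $m$ that are not loops, including the stem.
For each end of a loop at $m$, with word $\lambda$, each copy has a child to which it is joined by $\lambda$.

Consider a solution of this possibly infinite network, and let $s$ be the intersection of the types of all copies.
For every loop $\lambda$, each copy is both the source and the target of a tree edge with word $\lambda$.
Intersecting over these edges gives $(s,s)\in[\lambda]$.
The other edges at $m$ are satisfied by $s$ as well.
We obtain a solution of the original network, so $\FP{A}$ holds at $c$.
By compactness, the network is accepting already when the tree is truncated at some finite depth, which we take to be positive if $m$ has loops.
Both ends of every tree edge have words that extend $z$.

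\paragraph{Step 2: Removing the Copies.}
We remove the copies from the leaves to the root, creating \emph{auxiliary} vertices on the way.
When the turn of a copy $y$ comes, it has its own edge with word $\alpha_0=a$ to $m'$, and an edge with some word $e$ to its parent unless it is the root.
All its remaining edges lead to old or auxiliary vertices, and their words extend $z$.

We first cut these remaining edges.
If the word of such an edge $(y,\beta,x)$ has a proper prefix $u$ with $D\not\subseteq\dom(u)$, take the shortest one, write $\beta=uu'$, and subdivide the edge into $(y,u,x')$ and $(x',u',x)$.
The auxiliary vertex $x'$ is a switch with prefix $u^-$ and stem $(x',u',x)$.
Prefixes of $z$ have domains that contain $D$, so $u$ extends $z$, and $\rk(u^-)<\rk(z)$ by~\eqref{eq:rank}.

Let $(y,\alpha_i,x_i)$ for $1\le i\le k$ be the remaining edges after cutting, and let $x_0=m'$.
Then
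\begin{equation}
\label{eq:flat}
\alpha_i\text{ extends }z\ \ (1\le i\le k)
\qquad\text{and}\qquad
D\subseteq\dom(\alpha_i^\circ)\ \ (0\le i\le k).
\end{equation}

Suppose that $y$ is not the root.
We move it along $e$, one letter at a time.
After a prefix $v$ of $e$, it has become a vertex $y_v$ with edges $(y_v,v^-\alpha_i,x_i)$ for $0\le i\le k$, and with the rest of $e$ leading to the parent.
Let $b$ be the next letter of $e$.
Let $y_{vb}$ be a vertex that subdivides the edge to the parent after $b$, or the parent itself if $vb=e$.
We replace the star at $y_v$ with the edges
\[
(y_{vb},\,b^-v^-\alpha_i,\,x_i)\ \ (0\le i\le k),
\qquad
(x_i,\,\alpha_i^-vv^-\alpha_j,\,x_j)\ \ (0\le i<j\le k).
\]
If $v$ is a non-empty prefix of $z$, we omit the edges of the second kind.
Their constraints hold anyway: the edge with word $\alpha_i^-\alpha_j$ was added in the first move, $\alpha_j$ extends $v$, and $[v]\subseteq[vv^-v]$.

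We claim that every solution of the new network satisfies the exploded star at $y_v$, so that the new network is accepting.
For each pair of distinct legs, we need a type $s$ for the centre that satisfies both legs and lies in $\dom(v^-\alpha_l^\circ)$ for all $l$.
By~\eqref{eq:flat}, the latter holds if $(s_0,s)\in[v]$ for some $s_0\in D$.
\begin{itemize}
\item For the legs to $x_i$ and $x_j$ with $i<j$, the constraint $\alpha_i^-vv^-\alpha_j$ provides $s$ and a type $s_0\in\dom(\alpha_j)$ with $(s_0,s)\in[v]$.
As $j\ge1$, we have $s_0\in D$.
\item For the legs to $x_i$ and $y_{vb}$, the edge with word $b^-v^-\alpha_i$ provides $s$ and $s_0$.
The rest of the edge to the parent is satisfied too, so $s_0\in\dom(e)\subseteq D$.
\end{itemize}
A copy with one full leg maps to a copy with two, so the claim follows.

After the last move, $y$ is gone.
Its parent has gained edges with words $e^-\alpha_i$, which extend $z$, as required for the turn of the parent.

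If $y$ is the root, then $k\ge1$, since $m$ has an end besides its stem.
We replace the star at $y$ with the edges $(x_i,\alpha_i^-\alpha_j,x_j)$ for $i<j$.
The first case above, with $v$ empty, shows that acceptance is preserved.

\paragraph{Step 3: Removing the Auxiliary Vertices.}
Define the \emph{full word} of an end as its word, with one exception: for the far end of the stem of an auxiliary vertex, we append the prefix of that vertex.
Cutting an edge does not change the full word of its end at $x$.
All other operations so far replace ends at old or auxiliary vertices with one or more ends whose words extend them.
Thus full words are only ever extended.

When a copy $y$ has been removed, the end at $m'$ of its own edge $\alpha_0$ has been replaced with ends of the forms $a^-e$, $a^-\alpha_j$, and $a^-vv^-\alpha_j$, where $j\ge1$ and $v$ extends $z$.
All these words extend $a^-z$.

The stem of an auxiliary vertex leads to an old vertex or to an earlier auxiliary vertex, and Step~2 never alters it.
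We eliminate the auxiliary vertices in reverse order of creation.
When the turn of $x'$ comes, no other stem is incident to $x'$.
So the ends at $x'$ have words equal to their full words, and $x'$ is still a switch with its original stem and prefix.
This prefix has smaller rank than $z$, so the induction hypothesis applies.
Its guarantee says precisely that full words are again only extended.
Once all auxiliary vertices are gone, full words are words, and the lemma follows.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:eliminate}]
Assume that $m$ is not blocked.
If all edges at $m$ are loops, then the top type satisfies them, and we delete $m$.
If the only edge at $m$ is $(m,w,m')$ with $m'\ne m$, then we replace it with the equivalent loop $(m',w^-w,m')$.
Otherwise, $m$ is a switch with the empty prefix, and Lemma~\ref{lem:switch} applies.
\qed
\end{proof}

\section{Proofs of Section~\ref{sec:many}}

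\begin{proof}[of Lemma~\ref{lem:tree}]
View each of the $k$ stars, and each edge outside them, as one constraint, and run propagation.
For a vertex $x$ that is not a centre, let $I_x$ be the set of at most $n$ pairs of a constraint and a position that raise $x$.
Build a tree from $c$ as follows.
For each pair in $I_x$, a copy of $x$ receives a copy of the constraint, in which it occupies the given position.
The other positions hold fresh copies of the corresponding vertices.
Every vertex has at most $n$ children, since the stars are small.

By induction on $\tau$, a copy of $x$ with $\tau$ complete generations below it has, in every solution, at least the type that $x$ had after $\tau$ propagation steps.
So a finite truncation of the tree is accepting.

Tag as exploded a maximal set of copies of stars whose explosion preserves acceptance.
By maximality, each intact copy is critical.
Each original star has an intact copy.
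Otherwise, our accepting network would map to the original network with that star exploded, which is not accepting.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:automaton}]
Label each edge of the subdivided tree with its letter.
If it belongs to a star, also record the tag, the number of its leg, and whether each endpoint is the centre, another interior vertex, or a port.
Correctness of these labels is a local condition.
After the explosions, each node of the tree has at most $(n+1)^2$ copies, and the label of an edge determines which copies of its endpoints it joins.
A solution can thus be guessed with at most $(n+1)^2$ types per node.
The same holds if all stars are treated as exploded.

To check acceptance, call a pair of a copy of a node and a class a \emph{fact} on that node.
For each tree edge, $\Aut$ guesses a list of distinct facts on its two endpoints, and marks some of them.
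It checks that each marked fact is forced, through a copy of this edge, by the facts listed before it.
At each node, it checks that all incident edges list the same facts on this node in the same order.
It also checks that each of these facts is marked on some incident edge or has its class in the least type.
Finally, $\FP{A}$ must be listed at $c$ or belong to the least type.

If the tree is accepting, then propagation supplies such lists.
Conversely, linear orders that agree on their overlaps can be merged, edge by edge along a tree, into one linear order.
By induction on this order, all listed facts hold in every solution.

The state at a node need only store the list of facts on that node, which of them are marked below it, and the position of the node in a star.
This gives $2^{\poly(n)}$ states.
Nodes have at most $n$ children, so the transitions can be computed in exponential time.
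\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:pump}]
Let $N$ be the number of states of $\Aut$, and put
\[
L=2N|\Types|^2+2,\qquad K=L^{2n+1},\qquad M=K^{n+1},\qquad k_0=(2n^2)^{M+1}.
\]

\paragraph{Step 1: Choosing a Branch.}
Let $f(x)$ be the number of critical intact stars below the port $x$.
Directly below $x$ there are at most $n$ stars and at most $n^2$ ports.
So if $f(x)\ge2n$, one of these ports $x'$ satisfies $f(x')\ge(f(x)-n)/n^2\ge f(x)/(2n^2)$.
Descending from $c$ in this way, we see at least $M$ strict decreases of $f$.
Hence there are ports $x_0,\dots,x_M$ on one branch, numbered upwards, such that each \emph{block} contains a critical intact star.
Here block $j$ is the subtree at $x_j$ without the part below $x_{j-1}$.
We refer to $x_j$ as \emph{position} $j$.

We view the stars as constraints, and consider assignments of types to all ports.
An assignment is \emph{valid} on a part of the tree if it satisfies the constraints there, and omits $\FP{A}$ at $c$ if the part contains $c$.
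It is \emph{weakly valid} if it satisfies all constraints of the tree once every star is exploded.
Both notions are preserved by pointwise intersection.
Two assignments that agree at a position can be \emph{spliced} there, by using one below the position and the other above it.

By criticality, for each block $j$ there is a weakly valid assignment $h_j$ that is valid outside block $j$ and omits $\FP{A}$ at $c$.
For an interval $I$ of blocks, let $g_I=\bigcap_{j\in I}h_j$.
This assignment is weakly valid, and valid outside $I$.

\paragraph{Step 2: Finding a Stable Window.}
Divide the $M$ blocks into $K$ equal intervals, and continue recursively to depth $n+1$.
We claim that some interval $W$ of this hierarchy has the following property: each child $I$ of $W$ contains a block $r$ with $g_I(x_r)=g_W(x_r)$.
Otherwise, we repeatedly descend to a child that violates this condition, and reach a single block $r$.
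The values at $x_r$ along the way form a chain with $n+1$ strict inclusions, which is impossible.

Let $I_1,\dots,I_K$ be the children of $W$ in ascending order.
Let $I_i$ lie between positions $e_{i-1}$ and $e_i$, and let $r_i$ be its position given by the claim, so that $e_{i-1}<r_i\le e_i$.
Define
\[
P_i=g_{I_1\cup\dots\cup I_i}\qquad\text{and}\qquad F_i=g_{I_i\cup\dots\cup I_K}.
\]
Then $P_i$ is valid above $e_i$, and $F_i$ is valid below $e_{i-1}$.
Both lie between $g_W$ and $g_{I_i}$, so both agree with $g_W$ at $r_i$.
From now on we write $g(j)$ for $g(x_j)$.

\paragraph{Step 3: Merging.}
We define $P'_i$ by induction on $i$.
It follows $P_i$ upwards until the first position $e_t$ with $t\ge i$ at which it agrees with some $P'_j$ with $j<i$, if there is one.
From there on it follows $P'_j$.
Then $P'_i$ is weakly valid, is valid above $e_i$, and agrees with $g_W$ at $r_i$. Moreover:
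\begin{itemize}
\item[(a)] If $i,j\le t$ and $P'_i(e_t)=P'_j(e_t)$, then $P'_i$ and $P'_j$ agree at all higher positions.
This holds by induction on the larger index, say $i>j$, since $P'_i$ follows an assignment with a smaller index from $e_t$ on.
\item[(b)] At any position, the $P'_i$ take at most $n+1$ values.
Indeed, these are values of the $P_i$, which form a chain.
\end{itemize}
Symmetrically, $F'_i$ follows $F_i$ downwards until the first position $e_t$ with $t\le i-1$ at which it agrees with some $F'_j$ with $j>i$, and then follows $F'_j$.
It has the mirrored properties.

For an interval $J=[a,b]$ of indices from $1,\dots,K$, let
\begin{align*}
\mu(J)&=\max_{t\in J}\,|\{P'_i(e_t)\mid a\le i\le t\}|,\\
\nu(J)&=\max_{t\in J}\,|\{F'_i(e_{t-1})\mid t\le i\le b\}|.
\end{align*}
Both numbers lie between $1$ and $n+1$, and neither grows when $J$ shrinks.

Divide the $K$ indices into $L$ equal intervals, recursively to depth $2n+1$.
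Call a child $J'=[a',b']$ of $J=[a,b]$ \emph{good} if
\[
P'_i(e_{b'})=P'_a(e_{b'})\ \text{ and }\ F'_j(e_{a'-1})=F'_b(e_{a'-1})
\quad\text{for some }i,j\in J'.
\]
If there is no such $i$, then by~(a) the value $P'_a(e_t)$ differs from all $P'_i(e_t)$ with $a'\le i\le t$, for every $t\in J'$.
So $\mu(J')<\mu(J)$.
If there is no such $j$, then likewise $\nu(J')<\nu(J)$.
The sum $\mu+\nu$ can decrease at most $2n$ times.
Hence some interval $J=[a,b]$ of the hierarchy has $L$ good children.

\paragraph{Step 4: Cutting the Tree.}
Fix an accepting run of $\Aut$, and consider the $L-1$ positions that separate consecutive children of $J$.
The assignment $P'_a$ is valid above each of them, and $F'_b$ is valid below each of them.
By the choice of $L$, three of these positions have the same state, the same value $p$ of $F'_b$, and the same value $q$ of $P'_a$.
Cut the tree at the lowest one $s$ and the highest one $t$.
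The run and these two assignments establish Conditions~1--3 of a pump.

At least two children of $J$ lie between $s$ and $t$.
The lowest of them is good, so it contains an index $j$ with $F'_j(s)=p$.
The highest contains an index $i$ with $P'_i(t)=q$.
We have $s<r_j<r_i\le t$.
Splice $F'_j$ from $s$ to $r_j$, then $g_W$ from $r_j$ to $r_i$, and then $P'_i$ from $r_i$ to $t$.
All three assignments are weakly valid, so the result establishes Condition~4.
\qed
\end{proof}

\end{document}
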